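# A square-root law for energy-based Nyström sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hutchings and Gauthier select columns of a positive-semidefinite (PSD) matrix by minimising an energy $R$ that dominates the squared Frobenius and spectral Nyström errors. We ask how many eigenvalues $m$ such columns are worth. For every spectrum, we determine the worst-case minimum of $R$ over samples of size $m$, up to absolute constants in the error and in $m$. For eigenvalues $a^{-\alpha}$, it has order $m^{-\alpha}(\log m)^{\alpha+1}$; for eigenvalues $e^{-\gamma a}$, it is $e^{-(\gamma+o(1))\sqrt{2m}}$. The true squared spectral error of the exact minimisers of $R$ can be just as large. The associated sequential strategies can likewise need a number of columns quadratic in the rank, even when the non-zero eigenvalues lie in $[1,3]$. In the worst case, $m$ energy-based columns are therefore worth about $\sqrt m$ eigenvalues.

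**Key words.** Nyström approximation, squared-kernel discrepancy, sparsification, effective dimension, conditional gradient.

**MSC codes.** 65F55, 41A25, 46E22.

## 1. Introduction

A sample of columns of a PSD matrix $\mathbf K$ can be encoded by the support of a vector of weights. In the energy setting of [6, 5, 8, 9], this vector is assessed through a quadratic form with matrix $\mathbf S=(|\mathbf K_{i,j}|^2)$. Hutchings and Gauthier [9] show that the resulting error map $R$ bounds four Nyström error maps, and they minimise it by conditional gradient. In their experiments, the accuracy is high over a range of sample sizes that seems to depend on the spectrum of $\mathbf K$, and then falls behind. They leave open the role of the spectrum and the existence of tighter bounds.

Minimising $R$ amounts to approximating a sum of rank-one matrices, in Frobenius norm, by $m$ reweighted terms. Importance sampling gives the squared error $\operatorname{trace}(\mathbf K)^2/m$ [4], and conditional-gradient methods have guarantees of the same order (see e.g. [13]). By Carathéodory's theorem, $\operatorname{rank}(\mathbf K)^2$ terms give zero error. The finer bounds of Belabbas and Wolfe [2], and those from kernel quadrature [7, 12], involve the spectrum of $\mathbf S$, which the spectrum of $\mathbf K$ does not determine. To our knowledge, the optimal dependence on the spectrum of $\mathbf K$ has not been identified.

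In this work, we identify it. The relevant quantity is an effective dimension that counts *pairs* of eigenvalues (Theorem 3.1). The resulting rates improve on $1/m$, but they are far slower than those of the best Nyström approximations. This gap is not caused by slack in the inequalities of [9]: both the exact minimisers of $R$ (Theorem 4.1) and the sequential strategies (Theorem 5.1) can miss a large eigenvalue entirely.

Section 2 fixes the notation, and Section 3 describes the optimal decay of the energy. Sections 4 and 5 treat exact and sequential minimisation, and Section 6 discusses the scope of the results. Technical lemmas are in Appendix A, and the main proofs in Appendix B.

## 2. Framework and notations

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The canonical basis vectors are $\mathbf e_a$, the vector of ones is $\mathbb 1$, and $\preceq$ is the Loewner order.

### 2.1. Error maps

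Let $\mathbf K\in\mathbb C^{N\times N}$ be PSD. A *selection vector* $v\in\mathbb R^N_{\geq0}$ with support $\mathbb I$ defines the Nyström approximation $\hat{\mathbf K}(v)=\mathbf K_{\bullet,\mathbb I}(\mathbf K_{\mathbb I,\mathbb I})^\dagger\mathbf K_{\mathbb I,\bullet}$. As in [9], we set
$$D(v)=(\mathbb 1-v)^*\mathbf S(\mathbb 1-v),\qquad R(v)=\min_{c\geq0}D(cv)=D(c_vv).$$
We denote by $C_{\rm sp}(v)$ and $C_{\rm F}(v)$ the squared spectral and Frobenius norms of $\mathbf K-\hat{\mathbf K}(v)$. With $C_{\rm P}(v)=\langle \mathbf K-\hat{\mathbf K}(v)\,|\,\mathbf K\rangle_{\rm F}$ and $C_{\rm PP}(v)=\|\mathbf K\|_{\rm F}^2-\|\hat{\mathbf K}(v)\|_{\rm F}^2$, [9, Lemma 2.8] states that
$$C_{\rm sp}\leq C_{\rm F}\leq C_{\rm P}\leq C_{\rm PP}\leq R\leq D.\tag{2.1}$$

Write $\mathbf K=\mathbf X^*\mathbf X$, and call the columns $x_1,\dots,x_N$ of $\mathbf X$ the *features*. The matrix $\Sigma=\sum_ix_ix_i^*$ has the same non-zero eigenvalues as $\mathbf K$, and
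$$D(v)=\|E(v)\|_{\rm F}^2,\qquad\text{with } E(v)=\sum_i(1-v_i)x_ix_i^*.\tag{2.2}$$
Also, $\mathbf K-\hat{\mathbf K}(v)=\mathbf X^*(\mathbf I-\Pi)\mathbf X$, where $\Pi$ is the orthogonal projection onto the span of the selected features. Hence, if a unit vector $z$ is orthogonal to all the selected features, then
$$C_{\rm sp}(v)\geq(z^*\Sigma z)^2.\tag{2.3}$$

### 2.2. Spectral classes

A *spectrum* is a non-increasing summable sequence $\lambda=(\lambda_a)_{a\geq1}$ of non-negative numbers, with $\lambda_1>0$. We set
$$\tau=\sum_a\lambda_a,\qquad T_n=\sum_{a>n}\lambda_a,\qquad\Lambda_n=\operatorname{diag}(\lambda_1,\dots,\lambda_n).$$
Let $\mathcal K(\lambda)$ be the set of PSD matrices, of any order, whose $a$-th largest eigenvalue is at most $\lambda_a$ for all $a$. Let $\mathcal V_m$ be the set of selection vectors with at most $m$ non-zero entries. We study
$$\rho_m=\sup_{\mathbf K\in\mathcal K(\lambda)}\ \min_{v\in\mathcal V_m}R(v).$$
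As $\mathcal V_m$ is a finite union of polyhedral cones, $R$ and $D$ attain the same minimum on it. For $\mathbf K\neq0$, every minimiser of $R$ is a positive multiple of a minimiser of $D$.

*Remark 2.1.* Increasing the eigenvalues of $\mathbf K$, with its eigenvectors fixed, increases $\mathbf S$ in the Loewner order (Schur product theorem). So $\rho_m$ is unchanged if we require the eigenvalues to be exactly $\lambda_1,\dots,\lambda_N$. ◁

## 3. Optimal decay of the energy

For $t>0$, we define the *pair dimension* $d(t)=\sup_nd_n(t)$ through the semidefinite programs
$$d_n(t)=\max\big\{\mathbb 1^*Z\mathbb 1\ \big|\ Z\in[0,1]^{n\times n}\text{ symmetric},\ tZ\preceq\Lambda_n\big\}.\tag{3.1}$$
Restricting (3.1) to diagonal matrices would give $\sum_a\min\{1,\lambda_a/t\}$, which is the usual effective dimension up to a factor of two. The function $d$ is non-increasing, and $d(t)\leq\tau/t$. We set
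$$t_m=\inf\{t>0\mid d(t)\leq m\}\qquad\text{and}\qquad\Phi_m=\min\{\|\lambda\|_2^2,\ mt_m^2\}.$$

**Theorem 3.1.** *For every spectrum and every $m\geq1$,*
$$\rho_{4m}\leq12\,\Phi_m\qquad\text{and}\qquad\rho_m\geq10^{-3}\,\Phi_{16m}.$$
*The lower bound is obtained with real matrices, and also holds if negative weights are allowed.*

The crude estimate $t_m\leq\tau/m$ recovers the order $\tau^2/m$ of [4]. For the usual types of decay, the answer is explicit.

**Corollary 3.2.** *The following hold as $m\to\infty$.*

(i) *If $\lambda_a=a^{-\alpha}$ with $\alpha>1$, then $\rho_m\asymp m^{-\alpha}(\log m)^{\alpha+1}$.*

(ii) *If $\lambda_a=\exp(-\gamma a^\beta)$ with $\beta,\gamma>0$, then*
$$\log(1/\rho_m)\sim\gamma\,(m/c_\beta)^{\beta/2},\qquad\text{with } c_\beta=\frac{\Gamma(1+1/\beta)^2}{\Gamma(1+2/\beta)}.$$
*In particular, $\log(1/\rho_m)\sim\gamma\sqrt{2m}$ for $\beta=1$.*

In both cases, the spectral error $\sqrt{\rho_m}$ certified by (2.1) corresponds to an eigenvalue of index about $\sqrt m$, up to logarithmic factors in (i).

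*Remark 3.3.* In an eigenbasis of $\Sigma$, the energy charges every entry $(a,b)$ of $E(v)$, and cancelling an entry costs about one column. Resolving $k$ eigendirections may thus cost $k^2$ columns, whereas a Nyström approximation only needs to span them. In case (i), the entries worth cancelling form a hyperbolic cross $\{ab<M\}$. ◁

## 4. Nyström accuracy of the energy minimisers

A large value of $R$ does not by itself imply a poor Nyström approximation. The next result shows that, in the worst case, the minimisers of $R$ are no more accurate than their energy indicates.

We call a spectrum *regular* if there are $\kappa,B>0$ such that $\lambda_{2a}\geq\kappa\lambda_a$ and $T_a\leq Ba\lambda_a$ for all $a$. This includes $\lambda_a=a^{-\alpha}$ for $\alpha>1$.

**Theorem 4.1.** (i) *For a regular spectrum, there is $c>0$ with the following property. For every $m\geq84$, there is a real $\mathbf K\in\mathcal K(\lambda)$ of rank at most $m$ such that every minimiser $v$ of $R$ over $\mathcal V_m$ satisfies*
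$$c\,\rho_m\leq C_{\rm sp}(v)\leq C_{\rm F}(v)\leq C_{\rm P}(v)\leq C_{\rm PP}(v)\leq R(v)\leq\rho_m.$$

(ii) *For $\lambda_a=\exp(-\gamma a^\beta)$, there are matrices $\mathbf K_m\in\mathcal K(\lambda)$ of rank $\mathcal O(\sqrt m)$ such that every minimiser $v$ of $R$ over $\mathcal V_m$ satisfies $C_{\rm sp}(v)\geq\rho_m^{1+o(1)}$.*

For large $m$, all these matrices have rank at most $m$, so some other sample of $m$ columns reproduces them exactly.

*Remark 4.2.* Ridge-leverage-score sampling achieves spectral error $t$ with $\mathcal O(k\log k)$ columns, where $k=2+\sum_a\lambda_a/(\lambda_a+t)$ [11]. The worst-case values of $C_{\rm sp}$ over $\mathcal K(\lambda)$ therefore compare as follows.

| $\lambda_a$ | Exact minimisers of $R$ | Ridge leverage scores |
|---|---|---|
| $a^{-\alpha}$ | $\asymp m^{-\alpha}(\log m)^{\alpha+1}$ | $\mathcal O\big(m^{-2\alpha}(\log m)^{2\alpha}\big)$ |
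| $e^{-\gamma a}$ | $e^{-(\gamma+o(1))\sqrt{2m}}$ | $e^{-\Omega(m/\log m)}$ |

◁

## 5. Sequential sampling

We now consider Algorithm 1 of [9], with the recommended restriction vector $\mathbf f=\operatorname{diag}(\mathbf K)$. Given the current selection vector $v$, set
$$M=c_v\sum_iv_ix_ix_i^*,\qquad\varphi_i=\frac{x_i^*(\Sigma-M)x_i}{\|x_i\|^2},\qquad\chi_i=\frac{x_i^*Mx_i}{\|x_i\|^2\|M\|_{\rm F}}.$$
In terms of features, the rules of [9, Section 3] read as follows.

- The initialisation (for which $M=0$) and the Frank–Wolfe (FW) direction maximise $\varphi_i$.
- The best-improvement (BI) direction maximises $\varphi_i^2/(1-\chi_i^2)$ over the indices with $\varphi_i>0$. This ratio is the decrease of $R$ under the optimal step size [9, Lemma 2.6].

The weights are then updated by the optimal step size, or by weight optimisation (WO) over the selected columns. This gives four procedures: FW, BI, FW-WO and BI-WO.

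**Theorem 5.1.** *For every $k\geq2$, there is a real PSD matrix of rank $2k+1$, with non-zero eigenvalues in $[1,3]$, on which all four procedures satisfy $\|\mathbf K-\hat{\mathbf K}\|_{\rm sp}\geq1$ as long as at most $k(k-1)/4$ distinct columns have been selected. This holds however ties are broken.*

*Consequently, for every spectrum and every $m\geq1$, some $\mathbf K\in\mathcal K(\lambda)$ retains a spectral error of at least $\frac13\lambda_{2\lceil2\sqrt m\rceil+3}$ as long as at most $m$ columns have been selected.*

*Remark 5.2.* The quadratic order is optimal, by the standard conditional-gradient argument. Optimality of $c_v$ gives $\langle\Sigma-M\,|\,M\rangle_{\rm F}=0$, and so
$$\sum_i\|x_i\|^2\varphi_i=R(v).\tag{5.1}$$
Each iteration thus decreases $R$ by at least $R^2/\operatorname{trace}(\mathbf K)^2$, so that $R\leq\operatorname{trace}(\mathbf K)^2/(q+1)$ after $q$ iterations. For any matrix of rank $2k+1$ and norm at most $3$, the spectral error is therefore below $1$ after $9(2k+1)^2$ iterations. ◁

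## 6. Concluding discussion

The pair dimension determines how fast the energy can be made to decay when only the spectrum is known. For regular spectra, no refinement of (2.1) can improve the order of the resulting guarantee for the minimisers of $R$. The cost of matching pairs of eigendirections is also a possible explanation for the loss of accuracy observed in [9], although we do not prove that it causes the loss in those experiments.

Our lower bounds are worst-case statements, and the extremal matrices depend on $m$. Structured matrices may behave much better. For instance, the square of a Gaussian kernel is again Gaussian, so products of eigenfunctions are highly redundant. Theorem 5.1 does not cover the stochastic variants of [9], or the variant that forbids reselecting a column.

## Appendix A. Technical results

If $\lambda_a=0$, then row $a$ of any matrix admissible in (3.1) vanishes. We discard such indices whenever positivity is needed.

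The first lemma is of a known type. It is related to the rounding of [1], and up to constants in the error and in the number of columns, it follows from [12, Theorem 1.4] by a change of density. We give a direct proof because Corollary 3.2(ii) needs the precise number of columns.

**Lemma A.1.** *Let $\mathbf K\in\mathcal K(\lambda)$ have rank $n$, and let $s\in\mathbb R^n_{\geq0}$. Set $L=\sum_a\lambda_as_a^2$, and let $r$ be the number of ordered pairs $(a,b)$ with $s_as_b<1$. For every integer $k\geq1$,*
$$\min_{\mathcal V_{r+2k}}D\leq(r+k+1)L^2/k^2.$$

*Proof.* Choose features in $\mathbb C^n$ such that $\Sigma$ is diagonal and $\Sigma\preceq\Lambda_n$. Write $x_ix_i^*=H_i+Y_i$, where $H_i$ keeps the entries with $s_as_b<1$. The Hermitian matrices $H_i$ lie in a real space of dimension $r$. Moreover $\|Y_i\|_{\rm F}\leq\sum_as_a^2|x_{i,a}|^2$, so $\sum_i\|Y_i\|_{\rm F}\leq L$.

Fix $L'>L$, and numbers $\ell_i>\|Y_i\|_{\rm F}$ with sum $L'$. Set $\delta=L'/k$ and $\eta=(r+k+1)/k$. Let $u$ minimise
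$$G(u)=\Big\|\sum_i(1-u_i/\ell_i)Y_i\Big\|_{\rm F}^2+\eta\sum_iu_i(\delta-u_i)_+$$
over the compact set defined by $u\geq0$, $\sum_iu_i=L'$ and $\sum_i(1-u_i/\ell_i)H_i=0$. This set contains $\ell$, so the vector $v=(u_i/\ell_i)$ satisfies
$$D(v)\leq G(u)\leq G(\ell)\leq\eta\delta L'=(r+k+1)L'^2/k^2.$$

Let $J=\{i\mid0<u_i<\delta\}$ and $j=|J|$. The directions $\xi$ that are supported on $J$ and preserve the equality constraints form a space of dimension at least $j-r-1$. On this space, second-order optimality gives $\|\sum_i\xi_iY_i/\ell_i\|_{\rm F}^2\geq\eta\|\xi\|^2$. The Gram matrix of $(Y_i/\ell_i)_{i\in J}$ has trace at most $j$. Hence $j\geq\eta(j-r-1)$, that is, $j\leq r+k+1$.

At most $k$ entries of $u$ are at least $\delta$, and at most $k-1$ if $j>0$. So $v\in\mathcal V_{r+2k}$, and we conclude by letting $L'\downarrow L$. ∎

**Lemma A.2.** *If $\lambda_n>0$, then*
$$d_n(t)=\min_{s\in\mathbb R^n_{\geq0}}\Big\{\frac1t\sum_a\lambda_as_a^2+\sum_{a,b}(1-s_as_b)_+\Big\}.$$

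*Proof.* Consider
$$F(w,Z)=\frac1t\sum_a\lambda_aw_a+\sum_{a,b}Z_{ab}(1-\sqrt{w_aw_b}),$$
for $w\in\mathbb R^n_{\geq0}$ and symmetric $Z\in[0,1]^{n\times n}$. This function is continuous, convex in $w$ and affine in $Z$, and $Z$ ranges over a compact convex set. By the minimax theorem [14], $\inf_w\max_ZF=\max_Z\inf_wF$.

With $w_a=s_a^2$, the left-hand side is the stated minimum, which is attained by coercivity. Next, $F=\mathbb 1^*Z\mathbb 1+s^*(\Lambda_n/t-Z)s$. As $Z$ has non-negative entries, the infimum over $s\geq0$ is $\mathbb 1^*Z\mathbb 1$ if $tZ\preceq\Lambda_n$, and $-\infty$ otherwise. ∎

We next recall a classical criterion. If $Z$ is symmetric with non-negative entries and $\mu\in\mathbb R^n_{>0}$, then
$$tZ\preceq\operatorname{diag}(\mu)\iff\text{there is }p\in\mathbb R^n_{>0}\text{ such that }t(Zp)_a\leq\mu_ap_a\text{ for all }a.\tag{A.1}$$
The direct implication is the Perron–Frobenius theorem, applied to the irreducible blocks of $(Z_{ab}/\sqrt{\mu_a\mu_b})$. The converse follows from $2|z_az_b|\leq z_a^2p_b/p_a+z_b^2p_a/p_b$.

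A simple graph on $[n]$ is *$(t,\mu)$-admissible* if its adjacency matrix $A$ satisfies $tA\preceq\operatorname{diag}(\mu_1,\dots,\mu_n)$. By (A.1), its subgraphs are then admissible too. With $p$ as in (A.1), we attach to each edge $\{a,b\}$, $a<b$, the vectors
$$y_{ab}^\pm=\sigma_{ab}\mathbf e_a\pm\sigma_{ba}\mathbf e_b,\qquad\text{with }\sigma_{ab}=\sqrt{tp_b/p_a}.$$
These are the vectors used in factor-width-two decompositions [3]. We have $\sigma_{ab}\sigma_{ba}=t$, and
$$\sum_{\text{edges}}\big(y^+_{ab}y^{+*}_{ab}+y^-_{ab}y^{-*}_{ab}\big)=\operatorname{diag}(\ell),\qquad\text{with }\ell_a=2\sum_{b\sim a}\sigma_{ab}^2\leq2\mu_a.\tag{A.2}$$

**Lemma A.3.** *Let $t>0$ and $m,n\geq1$.*

(i) *We have $d(t)\leq d_n(t)+2\sqrt{\tau T_n}/t$.*

(ii) *Some $(t,\lambda)$-admissible graph on $[n]$ has at least $(d_n(t)-3n)/2$ edges.*

(iii) *If a $(t,\lambda)$-admissible graph has at least $2m$ edges, then $\rho_m\geq mt^2/2$.*

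(iv) *If $\lambda_{2a}\geq\kappa\lambda_a$ for all $a$, then $t_{4m}\geq\kappa t_m/2$.*

*Proof.* (i) Let $Z$ be admissible in (3.1), of order larger than $n$. The entries of its leading $n\times n$ block sum to at most $d_n(t)$. For $\eta\in(0,1]$, set $s_a=\eta^{1/2}$ if $a\leq n$, and $s_a=\eta^{-1/2}$ otherwise. The remaining entries sum to at most $s^*Zs\leq(\eta\tau+T_n/\eta)/t$. Take the infimum over $\eta$.

(ii) Let $Z$ be optimal in (3.1), with $p$ given by (A.1). Consider the polytope of families $(z_{\{a,b\}})_{a\neq b}$ with entries in $[0,1]$ such that $t\sum_{b\neq a}z_{\{a,b\}}p_b\leq\lambda_ap_a$ for all $a$. It contains the off-diagonal part of $Z$, so one of its vertices has coordinate sum at least $(d_n(t)-n)/2$. A vertex has at most $n$ coordinates in $(0,1)$. Its coordinates equal to $1$ define the required graph.

(iii) Take the features $y_{ab}^+/\sqrt2$, so that $\Sigma\preceq\Lambda_n$ by (A.2). At least $m$ edges are not selected, and each leaves two entries equal to $t/2$ in $E(v)$.

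(iv) Let $J_2$ be the $2\times2$ matrix of ones. If $tZ\preceq\Lambda_n$, then
$$(\kappa t/2)\,Z\otimes J_2\preceq(\kappa/2)\Lambda_n\otimes J_2\preceq\kappa\Lambda_n\otimes\mathbf I_2\preceq\Lambda_{2n}.$$
Hence $d(\kappa t/2)\geq4d(t)$, and the claim follows. ∎

The next lemma accounts for long tails of small eigenvalues.

**Lemma A.4.** *We have $\rho_m\geq\frac1{128}\min\{\|\lambda\|_2^2,\ \tau T_{3m}/m\}$.*

*Proof.* By truncating and passing to the limit, we may assume that $\lambda$ has finite support. We may also assume that $T_{3m}>0$. Set $P=\sum_{a\leq m}\lambda_a$ and $Q=\sum_{a\leq m}\lambda_a^2$. If $Q<\|\lambda\|_2^2/2$, then $\mathbf K=\operatorname{diag}(\lambda)$ proves the claim. So assume $Q\geq\|\lambda\|_2^2/2$.

For $b>m$, let $\nu_b=\min\{\lambda_b,\lambda_{3m}\}$, and let $T=\sum_{b>m}\nu_b=2m\lambda_{3m}+T_{3m}$. Any $m$ of the $\nu_b$ sum to at most $T/2$, and $\tau\leq3P+T$. Given a probability vector $\pi$ on $[m]$, take the features
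$$x_{ab}=\sqrt{\nu_b/(2T)}\,\big(\sqrt{\lambda_a}\,\mathbf e_a+\sqrt{T\pi_a}\,\mathbf e_b\big),\qquad a\leq m<b.$$
Each $x_{ab}x_{ab}^*$ is dominated by twice its diagonal, so $\Sigma\preceq\operatorname{diag}(\lambda)$.

Let $v$ have support $\mathbb I$, with $|\mathbb I|\leq m$. If a symmetric matrix $Y$ satisfies $x_{ab}^*Yx_{ab}=0$ on $\mathbb I$, then (2.2) and the Cauchy–Schwarz inequality give
$$D(v)\geq\langle Y\,|\,\Sigma\rangle_{\rm F}^2/\|Y\|_{\rm F}^2.$$

*Case $T\leq P$.* Take $\pi_a=\lambda_a/P$ and
$$Y=\sum_{a\leq m}\mathbf e_a\mathbf e_a^*-\tfrac12\sqrt{P/T}\sum_{(a,b)\in\mathbb I}(\mathbf e_a\mathbf e_b^*+\mathbf e_b\mathbf e_a^*).$$
Then $x_{ab}^*Yx_{ab}$ vanishes on $\mathbb I$ and equals $\nu_b\lambda_a/(2T)$ elsewhere. So $\langle Y\,|\,\Sigma\rangle_{\rm F}\geq P/4$, while $\|Y\|_{\rm F}^2\leq3mP/(2T)$. This gives $D(v)\geq PT/(24m)\geq\tau T/(96m)$.

*Case $T>P$.* Let $\mathbb B$ be the set of indices $b$ that occur in $\mathbb I$. Take $\pi_a=\lambda_a^2/Q$ and
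$$Y=\sum_{a\leq m}\lambda_a\mathbf e_a\mathbf e_a^*-(Q/T)\sum_{b\in\mathbb B}\mathbf e_b\mathbf e_b^*.$$
Then $x_{ab}^*Yx_{ab}$ vanishes for $b\in\mathbb B$ and equals $\nu_b\lambda_a^2/(2T)$ otherwise. So $\langle Y\,|\,\Sigma\rangle_{\rm F}\geq Q/4$, while $\|Y\|_{\rm F}^2\leq Q+mQ^2/T^2$. This gives $D(v)\geq\frac1{32}\min\{Q,T^2/m\}$, and $T^2\geq\tau T/4$.

As $T\geq T_{3m}$, both cases give the claim. ∎

The last lemma hides an eigendirection from the minimisers of $R$. The features that carry this direction also have off-diagonal contributions, which cancel in the full sum but in no small subsum.

We use [10, Theorem 1.1]: there is a bipartite multigraph on $m+m$ vertices, formed by three perfect matchings, whose non-trivial adjacency eigenvalues have modulus at most $2\sqrt2$. Since $3-2\sqrt2>1/6$, it satisfies
$$\sum_{\text{edges }ii'}(w_i-w_{i'})^2\geq\frac16\Big(\|w\|^2-\frac{(\mathbb 1^*w)^2}{2m}\Big),\qquad w\in\mathbb R^{2m}.\tag{A.3}$$

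**Lemma A.5.** *Suppose that a $(t,\mu)$-admissible graph on $[n]$ has exactly $m\geq3n$ edges, and let $0<\theta\leq t\sqrt m/10$. There are features in $\mathbb R\oplus(\mathbb R^n)^4$ such that $\Sigma\preceq\theta\oplus(4\operatorname{diag}(\mu))^{\oplus4}$ and every minimiser $v$ of $R$ over $\mathcal V_m$ satisfies $C_{\rm sp}(v)\geq\theta^2$.*

*Proof.* Number the copies of $\mathbb R^n$ from $0$ to $3$. For $c\in[3]$, label the edges of the $c$-th matching in (A.3) bijectively by the edges of the admissible graph. If the $c$-th matching edge at vertex $i$ has label $\{a,b\}$, set $y_{i,c}=y_{ab}^+$ when $i$ is on the left side, and $y_{i,c}=y_{ab}^-$ otherwise.

Let $\delta=t^2/864$. With $\ell$ as in (A.2), call a coordinate $(c,a)\in[3]\times[n]$ *heavy* if $\ell_a^2\geq\delta$, and *light* otherwise. Let $h\leq3n$ be the number of heavy coordinates. We take three families of features:

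- the *carriers* $8^{-1/2}\big(\sqrt{\theta/(2m)},\,0,\,\epsilon_1y_{i,1},\,\epsilon_2y_{i,2},\,\epsilon_3y_{i,3}\big)$, for $i\in[2m]$ and $\epsilon\in\{\pm1\}^3$;
- the vector $\sqrt{\ell_a}\,\mathbf e_a$ in copy $c$, for each heavy coordinate $(c,a)$;
- any $m-h$ of the vectors $y_{ab}^+$, placed in copy $0$.

The carriers contribute $\theta\oplus0\oplus\operatorname{diag}(\ell)^{\oplus3}$ to $\Sigma$, so the bound on $\Sigma$ follows from (A.2). Exactly $m$ features are not carriers. Giving the three families the weights $0$, $2$ and $1$, respectively, defines an element of $\mathcal V_m$ at which $D$ equals
$$D_0=\theta^2+\sum_{(c,a)\text{ light}}\ell_a^2.$$

Now let $v\in\mathcal V_m$ select $j\geq1$ carriers. It then omits at least $j$ of the other features. Set $w_i=\frac18\sum_\epsilon v_{i,\epsilon}$ and $W=\sum_iw_i>0$. The weighted carriers contribute $\zeta_{c,a}\ell_a$ to the diagonal entry at $(c,a)$, where $\zeta_{c,a}\geq0$ is at most the sum of the $w_i$ such that $y_{i,c}$ involves $a$. Each $i$ involves six coordinates, so $\sum\zeta_{c,a}\leq6W$.

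We bound from below the contributions of disjoint sets of entries of $E(v)$ to $D(v)$.

- The first diagonal entry contributes $\theta^2(1-W/(2m))^2\geq\theta^2-\theta^2W/m$.
- A light diagonal entry contributes $\ell_a^2(1-\zeta_{c,a})^2\geq\ell_a^2-2\delta\zeta_{c,a}$.
- A heavy diagonal entry whose feature is omitted contributes $\ell_a^2(2-\zeta_{c,a})^2\geq\delta-2\delta\zeta_{c,a}$.
- An omitted feature of copy $0$ leaves two off-diagonal entries, which contribute $2t^2\geq\delta$.
- The off-diagonal entries within copies $1$, $2$ and $3$ contribute $2t^2\sum_{ii'}(w_i-w_{i'})^2$. This is at least $t^2W^2/(6j)$ by (A.3), since $\|w\|^2\geq W^2/j$ and $j\leq m$.

Summing, and using the arithmetic-geometric mean inequality, we get
$$D(v)-D_0\geq\delta j+\frac{t^2W^2}{6j}-\Big(12\delta+\frac{\theta^2}m\Big)W\geq\Big(\frac1{36}-\frac1{72}-\frac1{100}\Big)t^2W>0.$$
So no minimiser selects a carrier, and (2.3) applies with $z$ the first basis vector. ∎

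## Appendix B. Proofs

*Proof of Theorem 3.1.* Let $\mathbf K\in\mathcal K(\lambda)$ have rank $n\geq1$, and let $t>t_m$, so that $d_n(t)\leq m$. Take a minimiser $s$ in Lemma A.2. Fewer than $2m$ pairs satisfy $s_as_b<1/2$, and $\sum_a\lambda_as_a^2\leq mt$. Lemma A.1, applied to $\sqrt2\,s$ with $k=m$, gives
$$\min_{\mathcal V_{4m}}D\leq3m(2mt)^2/m^2=12mt^2.$$
Letting $t\downarrow t_m$ and using $R(0)\leq\|\lambda\|_2^2$ proves the upper bound.

For the lower bound, we may assume $t_{16m}>0$. Let $0<t<t_{16m}$, so that $d(t)>16m$. If $d_{3m}(t)\geq13m$, then Lemma A.3(ii) and (iii) give $\rho_m\geq mt^2/2$. Otherwise, Lemma A.3(i) gives $\tau T_{3m}/m\geq9mt^2/4$, and we apply Lemma A.4. In both cases,
$$\rho_m\geq\tfrac9{8192}\min\{\|\lambda\|_2^2,\ 16mt^2\}.$$
Let $t\uparrow t_{16m}$. The features used are real, and the lower-bound arguments do not use the signs of the weights. ∎

*Proof of Corollary 3.2(i).* For a large integer $M$, set $s_a^2=(\min\{a,M\}/\sqrt M)^{\alpha-1}$. Then $s_as_b<1$ if and only if $ab<M$, which holds for at most $M(1+\log M)$ pairs. Also,
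$$\sum_a\lambda_as_a^2\leq M^{(1-\alpha)/2}\Big(1+\log M+\frac1{\alpha-1}\Big).$$
Lemma A.1 with $k=\lceil M\log M\rceil$ gives an energy $\mathcal O(M^{-\alpha}\log M)$ with $\mathcal O(M\log M)$ columns.

Conversely, join $a\neq b$ whenever $ab\leq M$. This graph has $(\frac12+o(1))M\log M$ edges. For $t=M^{-(\alpha+1)/2}$ and $p_a=a^{(\alpha-1)/2}$,
$$t\sum_{b\leq M/a}p_b\leq t(M/a)^{(\alpha+1)/2}=\lambda_ap_a.$$
The graph is thus $(t,\lambda)$-admissible. Lemma A.3(iii) gives $\rho_m\geq mM^{-\alpha-1}/2$ whenever it has at least $2m$ edges. In each direction, we conclude by taking $M$ to be a suitable constant multiple of $m/\log m$. ∎

*Proof of Corollary 3.2(ii) and Theorem 4.1(ii).* Let $r(u)$ be the number of ordered pairs of positive integers with $a^\beta+b^\beta<u$. Comparison with the corresponding area gives $r(u)\sim c_\beta u^{2/\beta}$ as $u\to\infty$.

*Upper bound.* Set $s_a^2=\exp(\gamma\min\{a^\beta,u\}-\gamma u/2)$. Exactly $r(u)$ pairs satisfy $s_as_b<1$. Splitting the sum at $a^\beta=2u$ shows that $\sum_a\lambda_as_a^2=\mathcal O(u^{1/\beta}e^{-\gamma u/2})$. Lemma A.1 with $k=1$ then gives $\rho_{r(u)+2}\leq e^{-(\gamma+o(1))u}$.

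*Lower bound.* Let $n=\lfloor u^{1/\beta}\rfloor$ and $t=e^{-\gamma u/2}/n$. Join distinct $a,b\geq2$ whenever $a^\beta+b^\beta<u$. The entries of $t\Lambda_n^{-1/2}A\Lambda_n^{-1/2}$ are at most $1/n$, so this graph is $(t,\lambda)$-admissible. Attach to each edge the two complex features
$$\tfrac12(\sigma_{ab}\mathbf e_a+\sigma_{ba}\mathbf e_b)\qquad\text{and}\qquad\tfrac12(\sigma_{ab}\mathbf e_a+\mathrm i\,\sigma_{ba}\mathbf e_b).$$
There are $(1+o(1))r(u)$ such features. Provided there are at least $m$, keep exactly $m$ of them and add the feature $\sqrt{t/3}\,\mathbf e_1$. Bounding each edge term by twice its diagonal gives $\Sigma\preceq\Lambda_n$ for large $u$.

Any $v\in\mathcal V_m$ omits one of these $m+1$ features. If it omits an edge feature, then the real or imaginary part of the corresponding entry of $E(v)$ has modulus $t/4$, so $D(v)\geq t^2/8$. Omitting only the last feature, with unit weights elsewhere, gives $D=t^2/9$. Every minimiser therefore omits the last feature, and (2.3) gives
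$$\rho_m\geq C_{\rm sp}(v)\geq t^2/9=e^{-(\gamma+o(1))u}.$$

In both bounds we can take $u\sim(m/c_\beta)^{\beta/2}$, and then $n=\mathcal O(\sqrt m)$. Both statements follow. ∎

*Proof of Theorem 4.1(i).* The constants $c_1,c_2,\dots$ below are positive and depend only on $\lambda$. All the $\lambda_a$ are positive, so $d(t)\to\infty$ as $t\to0$, and $t=t_{4m}/2$ is positive.

Let $j=\lfloor m/4\rfloor$. Theorem 3.1 gives $\rho_m\leq12jt_j^2$, and Lemma A.3(iv) gives $t_{4m}\geq t_{64j}\geq(\kappa/2)^3t_j$. Hence
$$mt^2\geq c_1\rho_m.\tag{B.1}$$

Let $n=\lfloor(m-1)/4\rfloor$. We claim that, for some $t'\geq c_2t$, there is a $(t',\lambda)$-admissible graph on $[n]$ with exactly $m$ edges. If $d_n(t)\geq3m$, this follows from Lemma A.3(ii), with $t'=t$. Otherwise, since $d(t)>4m$, Lemma A.3(i) gives
$$t^2\leq4\tau T_n/m^2\leq\tau B\lambda_n/m.$$
In this case, choose any $m$ edges between $[6]$ and $[n]\setminus[6]$, which is possible because $m\geq84$. For this bipartite graph, $\|\Lambda_n^{-1/2}A\Lambda_n^{-1/2}\|_{\rm sp}^2\leq m/(\lambda_6\lambda_n)$. So we may take $t'=\sqrt{\lambda_6\lambda_n/m}\geq t\sqrt{\lambda_6/(\tau B)}$, which proves the claim.

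Set $\mu_a=\lambda_{4a+1}/4\geq\kappa^3\lambda_a/4$. The graph is then $(t'',\mu)$-admissible for $t''=\kappa^3t'/4$. Apply Lemma A.5 with $\theta=\min\{\lambda_1,t''\sqrt m/10\}$. The resulting matrix $\mathbf K$ has rank at most $4n+1\leq m$.

Its eigenvalues are dominated by the decreasing rearrangement of the list formed by $\theta$ and four copies of each $\lambda_{4a+1}$, $a\in[n]$. For every $b$, at most $b-1$ members of this list exceed $\lambda_b$, so $\mathbf K\in\mathcal K(\lambda)$. Finally, (B.1) and $\rho_m\leq\tau\lambda_1$ give $\theta^2\geq c_3\rho_m$. The other inequalities follow from (2.1) and the definition of $\rho_m$. ∎

*Proof of Theorem 5.1.* Index the coordinates of $\mathbb R^{2k+1}$ by $0$, by $a\in[k]$, and by $a'$ for $a\in[k]$. Take the *ordinary* features
$$(\mathbf e_a+\mathbf e_{b'})/\sqrt k\quad(a,b\in[k])\qquad\text{and}\qquad(\mathbf e_a-\mathbf e_{a'})/\sqrt k\quad(a\in[k]).$$
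For each $\epsilon\in\{\pm1\}^k$, add the two *carriers*
$$2^{-k/2}\Big(\frac{\mathbf e_0}{\sqrt2}+\sum_a\epsilon_a\mathbf e_a\Big)\qquad\text{and}\qquad2^{-k/2}\Big(\frac{\mathbf e_0}{\sqrt2}+\sum_a\epsilon_a\mathbf e_{a'}\Big).$$
With $J$ the $k\times k$ matrix of ones,
$$\Sigma=1\oplus\frac1k\begin{pmatrix}(2k+1)\mathbf I&J-\mathbf I\\J-\mathbf I&(2k+1)\mathbf I\end{pmatrix}.$$
Its eigenvalues are $1$, $3$, $1+2/k$, $2$ and $2+2/k$, which all lie in $[1,3]$. The ordinary features are orthogonal to $\mathbf e_0$. By (2.3) and induction, it suffices to prove the following: if $v$ is supported on at most $k(k-1)/4$ ordinary features, then the next selected feature is ordinary.

Fix such a $v$, possibly zero, and let $E=\Sigma-M$. The two principal $k\times k$ blocks of $M$ are diagonal with equal traces, and the same is true for $E$. Also, $M\mathbf e_0=0$. Set $h_a=(E_{aa}+E_{a'a'})/2$, and let $\bar h$ be the mean of the $h_a$. Every carrier then has the score
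$$\varphi_{\rm car}=\frac{2k\bar h+1}{2k+1}.$$

Let $\varphi^\star$ be the largest score of an ordinary feature. Averaging the scores of $\mathbf e_a\pm\mathbf e_{a'}$ gives $\varphi^\star\geq h_a$. For at least $k(k-1)/4$ pairs $\{a,b\}$ with $a\neq b$, neither $\mathbf e_a+\mathbf e_{b'}$ nor $\mathbf e_b+\mathbf e_{a'}$ is in the support of $v$. For such a pair, $E_{ab'}=E_{ba'}=1/k$, and adding the two scores gives
$$(\varphi^\star-h_a)+(\varphi^\star-h_b)\geq2/k.$$
For the other pairs, the left-hand side is non-negative. Summing over all pairs gives $\varphi^\star-\bar h\geq1/(2k)$, and so
$$\varphi_{\rm car}\leq\frac{2k}{2k+1}\,\varphi^\star.$$
Since $R(v)\geq1$, some score is positive by (5.1), so $\varphi^\star>0$. The initialisation and the FW direction therefore select an ordinary feature.

For the BI direction, a carrier $x$ satisfies $x^*Mx/\|x\|^2=\operatorname{trace}(M)/(2k+1)$. As $\|M\|_{\rm F}^2\geq\operatorname{trace}(M)^2/(2k)$, it has $\chi^2\leq1/(2k)$. If $\varphi_{\rm car}>0$, its improvement is thus at most
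$$\frac{(2k)^3}{(2k+1)^2(2k-1)}\,(\varphi^\star)^2<(\varphi^\star)^2.$$
The ordinary feature with score $\varphi^\star$ has improvement at least $(\varphi^\star)^2$, so BI also selects an ordinary feature. The argument holds for arbitrary non-negative weights, and hence for both update rules.

For the last assertion, take $k=\lceil2\sqrt m\rceil+1$ and multiply the matrix by $\lambda_{2k+1}/3$. If $\lambda_{2k+1}=0$, there is nothing to prove. ∎
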